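# Locally Minimax Transfer Learning for Contextual Bandits with Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual $K$-armed bandits on $[0,1]^d$ whose mean rewards are concave in the covariate, when logged data with shifted covariates are available in advance. We give a tuning-free policy and bound its regret at each individual instance by an explicit geometric integral. For doubling source distributions, a local minimax lower bound matches this integral up to logarithmic factors, in every dimension.

We then determine, up to logarithmic factors, the minimax regret over concave $\beta$-Hölder rewards with margin exponent $\alpha$. The result covers all $\alpha,\beta\in[0,1]$ and all levels of covariate shift and source exploration. Without source data, the rate over $n_Q$ rounds is $n_Q^{1-2(1+\alpha)/(d+4+\alpha(2-\beta))}$. Whenever the transfer exponent is at most $(d+1)/2$, the same policy attains the minimax rate without knowing any of these parameters and without self-similarity.

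## 1 Introduction

Transfer learning uses data from one population to improve decisions about another. A hospital that assigns treatments sequentially, for example, may hold the records of a second hospital with a different mix of patients. Cai, Cai and Li (2024) modelled this as a nonparametric contextual bandit under covariate shift. For $\beta$-Hölder rewards, margin exponent $\alpha$, transfer exponent $\gamma$ and exploration coefficient $\kappa$, they showed that the minimax regret with $n_P$ source samples and $n_Q$ target rounds has order

$$n_Q\Big(n_Q+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}}. \tag{1}$$

This is a worst-case value. It does not say what a given dataset is worth for a given bandit. Moreover, their procedures must either know $\beta$ or assume self-similarity.

Cai, Cai and Li suggested concavity of the rewards as an alternative. Their motivation was that univariate concave regression admits confidence intervals that are nearly optimal at each individual function (Cai, Low and Xia, 2013). This raises two questions. Can one bandit policy be nearly optimal instance by instance, with multivariate covariates and source data? And what replaces (1)? We answer both.

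### 1.1 Main contribution

Our first contribution is an instance-wise description of the regret. Around each covariate $x$ there is a convex cell on which the rewards are affine and the gaps are stable, to accuracy $\varepsilon$. Let $v(x,\varepsilon)$ be its volume and $\Delta_k$ the gap of arm $k$. Up to logarithms, our policy has regret at most

$$\sum_k\int_{H_k}\min\Big\{n_Q\Delta_k(x),\ \frac{1}{\Delta_k(x)\,v(x,\Delta_k(x))}\Big\}\,dx .$$

Here $H_k$ is the set of points whose cell receives fewer than about $\Delta_k^{-2}$ source samples per arm (Theorem 1). No policy does substantially better throughout a shrinking neighbourhood of the instance, even if it is told the instance (Theorem 2).

Our second contribution is the minimax rate under concavity (Theorems 3 and 4). Its dependence on dimension, smoothness and margin differs from (1). Under severe shift, the two samples together can be polynomially more useful than either one alone.

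### 1.2 Related works

**Contextual bandits and adaptivity.** Hölder rewards are treated by Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu, Kallus and Mao (2022). Gur, Momeni and Wager (2022) show that adaptation to smoothness can fail, and they restore it under self-similarity. Ma and Cai (2025) use the same condition for single-index rewards.

**Shape constraints.** The closest bandit paper is Chatterjee and Sen (2021). They treat two monotone arms and a scalar covariate, and adapt to the number of constant pieces. Worst-case rates for coordinatewise monotone rewards appear in arXiv:2612.34438. For concave rewards, the exponent $(d+2)/(d+4)$ at $\alpha=n_P=0$ follows from the entropy bound of Bronshtein (1976) and the reduction of Foster and Rakhlin (2020), so we do not claim that case as new. Confidence bands for convex regression under non-adaptive designs are due to Dümbgen (2003) and Datta, Mukherjee and Sen (2024). Our confidence sets follow Davies, Kovac and Meise (2009). Averaging over simple polytopes appears in Kur and Putterman (2022).

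**Transfer learning.** The transfer exponent was introduced by Kpotufe and Martinet (2021) and used for bandits by Suk and Kpotufe (2021). Zamolodtchikov (2026) studies regression regimes in which the two samples interact multiplicatively.

**Convex geometry.** Our cells are projected Macbeath regions. Their stability is classical (Ewald, Larman and Rogers, 1970), and Chen, Mao and Zhang (2026) give a version for epigraphs. Our packing of caps follows Bárány and Larman (1988). Our count of small cells is analogous to one of Arya et al. (2022). We prove it by exponential tilting, in the manner of Klartag (2006) and Bubeck and Eldan (2015).

### 1.3 Organization

Section 2 states the model. Section 3 gives the policy and its local optimality, and Section 4 treats minimax rates and adaptivity. Section 5 discusses limitations. All proofs are in the appendices.

### 1.4 Notation

Write $\mathcal X=[0,1]^d$, $[K]=\{1,\dots,K\}$ and $n=(n_P+n_Q)\vee8$. Lebesgue measure is $|\cdot|$, and $B(x,r)$ is an $\ell_\infty$ ball. The norms of $L_2(Q_X)$ and $L_2(P_X)$ are $\|\cdot\|_Q$ and $\|\cdot\|_P$. For concave $h$ and $x\pm u\in\mathcal X$, put

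$$D_h(x,u)=2h(x)-h(x+u)-h(x-u)\ge0 .$$

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $K$ and the parameters of the assumptions in force. They never depend on $n_P$, $n_Q$, $\kappa$ or the individual reward functions.

## 2 Problem formulation

### 2.1 Transfer learning for contextual bandits

Let $K\ge2$. The target bandit generates i.i.d. vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})\in\mathcal X\times[0,1]^K$ with $X_t\sim Q_X$ and $\mathbb E[Y_t^{(k)}\mid X_t]=f_k(X_t)$. In round $t$ the policy sees $X_t$, pulls an arm $\pi_t$, and observes that arm's reward. The gaps and the regret are

$$\Delta_k=\max_j f_j-f_k,\qquad R_t(\pi)=\sum_{s\le t}\Delta_{\pi_s}(X_s).$$

Before the first round, the policy receives $n_P$ i.i.d. source observations, independent of the target. Each consists of a covariate $X\sim P_X$, an arm drawn from a logging policy $\mu(\cdot\mid X)$, and a reward. Given the covariate and the arm, this reward has the same law as in the target.

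### 2.2 Assumptions

**Assumption 1 (Concavity).** Each $f_k:\mathcal X\to[0,1]$ is continuous and concave.

**Assumption 2 (Bounded density).** $Q_X$ has a density on $\mathcal X$ with values in $[\underline q,\overline q]\subset(0,\infty)$.

**Definition 1 (Exploration coefficient).** The logging policy has coefficient $\kappa\in[0,1]$ if $\mu(k\mid x)\ge\kappa/K$ for all $k$ and $x$.

These conditions are in force throughout, and Theorem 1 needs nothing else. The local lower bound also uses the following one.

**Assumption 3 (Doubling).** $P_X(y+2S)\le C_P\,P_X(y+S)$ for all $y\in\mathcal X$ and all origin-symmetric convex bodies $S$.

Densities proportional to $\|x-x_0\|^\gamma$ satisfy Assumption 3, because their average over any convex body is comparable to their maximum on it. The last three conditions are used only in Section 4.

**Assumption 4 (Smoothness).** $|f_k(x)-f_k(y)|\le C_\beta\|x-y\|_\infty^\beta$ for all $k,x,y$, where $\beta\in[0,1]$. Taking $\beta=0$ and $C_\beta=1$ imposes no smoothness.

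**Assumption 5 (Margin).** $Q_X(0<\Delta_k\le\delta\text{ for some }k)\le C_\alpha\delta^\alpha$ for all $\delta\in(0,1]$, where $\alpha\in[0,1]$.

**Assumption 6 (Transfer exponent).** $P_X(B(x,r))\ge c_\gamma r^\gamma Q_X(B(x,r))$ for all $x\in\mathcal X$ and $r\in(0,1]$, where $\gamma\in[0,\infty)$.

## 3 Local minimax regret

### 3.1 Algorithm

Let $\mathcal S$ be the family of intersections of $2d$ closed halfspaces, and put $\Lambda=(d+2)^2\log(K(n+1))$. List the observations chronologically, with the source data first. Let $N_{k,t}(S)$ count the observations of arm $k$ with covariate in $S$ that are available before round $t$. Let $I_k(S,r)$ index the first $r$ of them.

Define $\mathcal C_{k,t}$ as the set of concave $g:\mathcal X\to[0,1]$ such that

$$\Big|\sum_{i\in I_k(S,r)}(Y_i-g(X_i))\Big|\le\sqrt{\Lambda r}\qquad\text{for all }S\in\mathcal S,\ r\le N_{k,t}(S).$$

Let $L_{k,t}(x)$ and $U_{k,t}(x)$ be the infimum and supremum of $g(x)$ over $\mathcal C_{k,t}$, or $0$ and $1$ if this set is empty. Put $W_{k,t}=U_{k,t}-L_{k,t}$.

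> **Algorithm 1.** For $t=1,\dots,n_Q$, observe $X_t$ and pull an arm chosen uniformly at random from $\mathcal A_t(X_t)$, where
> $$\mathcal A_t(x)=\Big\{k:\ U_{k,t}(x)+W_{k,t}(x)\ge\max_jL_{j,t}(x)\Big\}.$$

The extra term $W_{k,t}$ addresses a difficulty specific to several covariates. Ordinary elimination may sample an arm only on a thin curved shell, and concavity says little about values at points in convex position. Our rule drops an arm at $x$ only when its reward there is known *from both sides* to within its gap. So every part of a cell is either being sampled or already known.

The policy runs in polynomial time for fixed $d$. There are $n^{O(d^2)}$ distinct residual constraints. Values in $[0,1]$ at the observed covariates, at $x$ and at the vertices of $\mathcal X$ extend concavely exactly when Jensen's inequality holds among every $d+2$ of these points. Thus $L_{k,t}(x)$ and $U_{k,t}(x)$ are values of linear programs.

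### 3.2 Regret at an individual instance

The geometry of an instance $f=(f_k)$ is carried by the concave function

$$F=K^{-2}\sum_{j,k\in[K]}f_j\wedge f_k ,$$

which bends wherever a reward bends or two rewards cross. For $x\in\operatorname{int}\mathcal X$ and $\varepsilon>0$, define the symmetric convex body

$$M(x,\varepsilon)=\{u:\ x\pm u\in\mathcal X,\ D_F(x,u)\le\varepsilon\}.$$

We call $x+M(x,\varepsilon)$ the *cell* at $x$. With $c_0=1/(8000dK^2)$, its volume and source mass are

$$v(x,\varepsilon)=|M(x,\varepsilon)|,\qquad p(x,\varepsilon)=\inf_{u\in M(x,\varepsilon)/2}P_X\big(x+u+c_0M(x,\varepsilon)\big).$$

Finally, let $H_k(N)=\{x:\Delta_k(x)>0,\ N\,p(x,\Delta_k(x))\,\Delta_k(x)^2\le1\}$ and

$$\Psi_f(n_Q,N)=\sum_{k=1}^K\int_{H_k(N)}\min\Big\{n_Q\Delta_k(x),\ \frac1{\Delta_k(x)\,v(x,\Delta_k(x))}\Big\}\,dx .$$

**Theorem 1 (Upper bound).** For every $P_X$, the policy $\widehat\pi$ of Algorithm 1 satisfies

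$$\mathbb E_fR_{n_Q}(\widehat\pi)\le C\log n\cdot\Psi_f\Big(n_Q,\frac{\kappa n_P}{C\log n}\Big)+\frac Cn .$$

We compare this bound with a policy that is told $f$ and faces only alternatives that cannot be told apart from $f$ at any single point. Let $\mathcal N(f;t,N)$ consist of the instances $g$ satisfying Assumption 1 with the following property. For every $k$ and $x$, there is a concave $h$ such that

$$h(x)=g_k(x)\qquad\text{and}\qquad t\|h-f_k\|_Q^2+N\|h-f_k\|_P^2\le1 .$$

Thus $g$ stays within the local modulus of continuity used by Cai, Low and Xia (2013). The *local minimax regret* with $t$ rounds and $m$ source observations is

$$\mathcal R(f;t,m)=\inf_\pi\ \sup_{g\in\mathcal N(f;t,\kappa m)}\ \sup_\mu\ \mathbb E_gR_t(\pi).$$

Here rewards are Bernoulli, $\mu$ has coefficient $\kappa$, and $\pi$ may depend on $f$, $P_X$ and $Q_X$.

We centre the neighbourhood at $f_k^\theta=(1-\theta)f_k+\theta F$ for a small $\theta$. This instance has the same optimal arms and the same cells as $f$. Its gaps are $(1-\theta)\Delta_k$, and $|f_k^\theta-f_k|\le\theta\max_j\Delta_j$ pointwise.

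**Theorem 2 (Lower bound).** There is $c_*=c_*(d)>0$ with the following property. Suppose that Assumption 3 holds, that $1/4\le f_k\le3/4$, and that $\Delta_k\le c_*$ for all $k$. Then for all $\theta\in(0,1/2]$ and integers $m\ge0$,

$$\max_{t\le n_Q}\mathcal R(f^\theta;t,m)\ge\frac{c\,\theta^{2d}}{\log^2n}\Big[\Psi_f\big(n_Q,\,C\theta^{-C}\kappa m\big)-\frac Cn\Big].$$

The bound remains valid if all $K$ rewards are revealed in every target round.

The range conditions hold for any instance after a fixed affine rescaling of the rewards. Since $\Psi_f$ is nonincreasing in its second argument, the two theorems combine as follows.

**Corollary 1 (Local optimality).** Under the conditions of Theorem 2, with $\theta=1/\log n$,

$$\mathbb E_fR_{n_Q}(\widehat\pi)\le\log^Cn\cdot\Big[\max_{t\le n_Q}\mathcal R\big(f^\theta;\,t,\,\lfloor n_P/\log^Cn\rfloor\big)+\frac1n\Big].$$

We note three implications.

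- A cell with gap $\Delta$ costs at most about $1/\Delta$, like one static bandit. The cells can have any orientation and aspect ratio, and the policy never estimates them.
- The source data remove the cost of each cell in which they supply about $\Delta^{-2}$ observations per arm. Their value therefore depends on how $P_X$ aligns with the curvature of the rewards.
- In this local sense, bandit feedback and ignorance of the instance together cost only logarithmic factors.

## 4 Minimax rate and adaptivity

Let $\Pi=\Pi(\beta,\alpha,\gamma,\kappa)$ be the class defined by Definition 1 and Assumptions 1, 2 and 4–6. Call a pair $(\varepsilon,a)\in(0,1]^2$ *$N$-feasible* if

$$\varepsilon\le a^\beta,\qquad a\le\varepsilon^\alpha,\qquad N\,\varepsilon^{(d+3)/2}\big(\varepsilon^{1/2}a^{1-\beta/2}\big)^{1+\gamma}\le1 .$$

Such a pair describes a gap $\varepsilon$ that can stay hidden from the source on a region of mass $a$. Define

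$$\Gamma(n_Q,N)=\sup_{(\varepsilon,a)\ N\text{-feasible}}\ \min\big\{n_Q\varepsilon a,\ a^{\beta/2}\varepsilon^{-1-d/2}\big\}. \tag{2}$$

**Theorem 3 (Upper bound).** The inequality

$$\sup_\Pi\mathbb ER_{n_Q}(\widehat\pi)\le\Gamma(n_Q,\kappa n_P)\log^Cn$$

holds in each of the following cases.

1. $\widehat\pi$ is Algorithm 1, and $n_P=0$, or $\gamma\le(d+1)/2$, or $\beta=0$.
2. $\widehat\pi$ is Algorithm 1 with its confidence sets restricted to $(\beta,C_\beta)$-Hölder functions, and the parameters are arbitrary.

**Theorem 4 (Lower bound).** Suppose that $c_\gamma\le1/4$ and that $C_\alpha$ exceeds a constant depending on $d$ and $C_\beta$. Then

$$\inf_\pi\sup_\Pi\mathbb ER_{n_Q}(\pi)\ge c\,\Gamma(n_Q,\kappa n_P).$$

Put $\tau=1+\alpha(2-\beta)$ and $d_\star=d+4+\alpha(2-\beta)$. Suppose that $(1+\gamma)(1-\beta)\le d+3$, which covers $\beta=1$ and also every $\gamma\le d+2$. Then

$$\Gamma(n_Q,\kappa n_P)\asymp n_Q\Big(n_Q+(\kappa n_P)^{\frac{d_\star}{d_\star+\gamma\tau}}\Big)^{-\frac{2(1+\alpha)}{d_\star}} . \tag{3}$$

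The comparison with (1) shows three differences.

- **Concavity does most of the work of smoothness.** With $d=2$ and $\alpha=n_P=0$, the regret is $n_Q^{2/3}$ for every $\beta$. Formula (1) gives $n_Q^{3/4}$ at $\beta=1$ and becomes linear as $\beta\to0$.
- **The value of a source sample depends on the margin.** Curvature can concentrate where arms are nearly tied. This makes the cells thinner and easier for the source to miss.
- **Effective sample sizes need not add.** Take $d=1$, $\alpha=\beta=0$, $\gamma=7$ and $\kappa n_P=n_Q^{16/5}$. Our lower-bound construction forces regret $\gtrsim n_Q^{3/5}$ on any policy that learns from only one of the two samples. With both samples, (2) equals $n_Q^{18/35}$.

Algorithm 1 also adapts to simpler structure.

**Corollary 2.** Let Assumption 5 hold. Suppose that for each $\varepsilon\in(0,1]$, the cube can be partitioned into at most $J\varepsilon^{-s/2}$ simplices, on each of which every $f_k$ is within $\varepsilon$ of an affine function. Then

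$$\mathbb E_fR_{n_Q}(\widehat\pi)\le n_Q(J/n_Q)^{\frac{2(1+\alpha)}{s+4+2\alpha}}\log^Cn .$$

The case $s=0$ covers piecewise affine rewards. General $s$ covers rewards that depend on $s$ unknown linear forms through links with bounded second derivatives.

## 5 Discussion

For concave rewards, one integral governs the regret instance by instance, and a single policy attains it. Several limitations remain.

Corollary 1 centres its neighbourhood at $f^\theta$, not exactly at $f$. The distinction matters for two affine arms that cross. There $\Psi_f(n_Q,0)$ is $n_Q^{1/3}$ up to logarithms, while a policy that knows the rewards are affine has logarithmic regret (Goldenshluger and Zeevi, 2013). Theorem 2 shows that a vanishing common kink already forces the larger local rate.

When $\gamma>(d+1)/2$ and $\beta>0$, our minimax policy uses the Hölder bound to rule out steep drops at the boundary of $\mathcal X$. We do not know whether this knowledge is necessary. We also require a target density bounded below on the whole cube, whereas Cai, Cai and Li (2024) allow more general supports. Finally, we have not optimized the logarithmic factors or the dependence on $d$.

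## Appendix A. Proof of Theorem 1

Let $\mathcal G_t$ be the event that $f_k\in\mathcal C_{k,t}$ for all $k$. It is determined before round $t$.

**Lemma 1.** $\mathbb P(\mathcal G_t\text{ holds for all }t\le n_Q)\ge1-n^{-3}$.

**Lemma 2.** Let $x\in\operatorname{int}\mathcal X$ and $\varepsilon>0$.

- (a) $\lambda M(x,\varepsilon)\subset M(x,\lambda\varepsilon)\subset M(x,\varepsilon)$ for $0<\lambda\le1$.
- (b) If $y\in x+M(x,\varepsilon)/8$, then $M(x,\varepsilon)/4\subset M(y,\varepsilon)\subset4M(x,\varepsilon)$.
- (c) $\Delta_k(x+u)\le2\Delta_k(x)+K^2D_F(x,u)$ whenever $x\pm u\in\mathcal X$.
- (d) If $\Delta_k(x)=\varepsilon$ and $y\in x+M(x,\varepsilon)/(12K^2)$, then $\varepsilon/3\le\Delta_k(y)\le3\varepsilon$.

Fix an arm $k$. For interior $x$ with $\Delta_k(x)>0$, write

$$M_x=M(x,\Delta_k(x)),\qquad O_x=x+\tfrac{c_0}3M_x,\qquad Z_x=\sum_{t\le n_Q}\mathbf 1\{\mathcal G_t,\ X_t\in O_x,\ \pi_t=k\}.$$

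**Lemma 3.** With $\varepsilon=\Delta_k(x)$, we have $\mathbb EZ_x\lesssim\min\{n_Q|M_x|,\Lambda/\varepsilon^2\}$. If moreover

$$\kappa n_P\,p(x,\varepsilon)\,\varepsilon^2\ge8\cdot10^4K\Lambda, \tag{4}$$

then $\mathbb EZ_x\lesssim n^{-2}|M_x|$.

To deduce the theorem, take an interior $y$ with $\Delta_k(y)>0$ and any $x\in y+(c_0/36)M_y$. Lemma 2 gives $\Delta_k(y)/3\le\Delta_k(x)\le3\Delta_k(y)$ and $M_y/12\subset M_x\subset12M_y$. In particular $y\in O_x$. Therefore

$$\Delta_k(y)\lesssim\int_{\{\Delta_k>0\}}\mathbf 1\{y\in O_x\}\frac{\Delta_k(x)}{|M_x|}\,dx .$$

Apply this at $y=X_t$ and use Fubini's theorem:

$$\mathbb E\sum_{t\le n_Q}\Delta_k(X_t)\mathbf 1\{\mathcal G_t,\pi_t=k\}\lesssim\int_{\{\Delta_k>0\}}\frac{\Delta_k(x)}{|M_x|}\,\mathbb EZ_x\,dx . \tag{5}$$

Now insert Lemma 3 and sum over $k$. By Lemma 1, rounds in which $\mathcal G_t$ fails add at most $n^{-2}$. ∎

### A.1 Proof of Lemma 1

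Condition on all source and target covariates. By Sauer's lemma, $\mathcal S$ cuts out at most $(n+1)^{2d(d+1)}$ subsets of them. For a fixed subset and arm, the residuals $Y_i-f_k(X_i)$ collected there form a martingale, and each increment lies in an interval of length one. Stop Hoeffding's exponential supermartingale at the $r$th such observation. This shows that the corresponding constraint fails with probability at most $2e^{-2\Lambda}$. The union bound gives

$$2Kn(n+1)^{2d(d+1)}e^{-2\Lambda}\le n^{-3}.\qquad∎$$

### A.2 Proof of Lemma 2

(a) The function $D_F(x,\cdot)$ is convex and vanishes at zero.

(b) Let $\ell$ be an affine majorant of $F$ with $\ell(x)=F(x)$. Then $0\le\ell-F\le\varepsilon$ on $x+M(x,\varepsilon)$. If $y-x$ and $u$ both lie in $M(x,\varepsilon)/2$, it follows that $D_F(y,u)\le2\varepsilon$. By (a), $M(x,\varepsilon)/4\subset M(y,\varepsilon)$. When $y-x\in M(x,\varepsilon)/8$, this gives $x-y\in M(y,\varepsilon)/2$, so we may exchange $x$ and $y$.

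(c) Let $h=(f_j-f_k)_+=f_j-f_j\wedge f_k$. Then

$$h(x+u)+h(x-u)=2h(x)-D_{f_j}(x,u)+D_{f_j\wedge f_k}(x,u)\le2h(x)+K^2D_F(x,u).$$

Use $h(x-u)\ge0$ and maximize over $j$.

(d) The upper bound follows from (a) and (c). By (a) and (b), $D_F(y,x-y)\le\varepsilon/(3K^2)$. Applying (c) at $y$ gives $\varepsilon\le2\Delta_k(y)+\varepsilon/3$. ∎

### A.3 Proof of Lemma 3

On $\mathcal G_t$, the definition of $\mathcal A_t$ gives

$$i\notin\mathcal A_t(y)\ \Longrightarrow\ W_{i,t}(y)<\Delta_i(y), \tag{6}$$

$$k\in\mathcal A_t(y)\ \Longrightarrow\ f_j(y)-f_k(y)\le W_{j,t}(y)+2W_{k,t}(y)\quad\text{for all }j. \tag{7}$$

**Step 1: finitely many test sets control the band.** This step applies to any interior $x$ and any $\varepsilon>0$. Write $M=M(x,\varepsilon)$. Auerbach's lemma provides a centred parallelotope $B$ with $B\subset M/2\subset dB$. Use affine coordinates in which $x+B=[-1,1]^d$. Put

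$$\xi=2K^2\varepsilon,\qquad\delta=\varepsilon/100,\qquad\zeta=1/(4000K^2).$$

The *test sets* are the $2^d$ corner cubes of side $1/4$, which have level $\xi$, and the central cube $S_0=[-\zeta,\zeta]^d$, which has level $\delta$. Each belongs to $\mathcal S$ and contains a set $x+u+c_0M$ with $u\in M/2$. In particular $S_0\supset x+c_0M$.

Call arm $i$ *pinned* at time $t$ on a test set $S$ of level $a$ if $N_{i,t}(S)\ge4\Lambda/a^2$, or if $W_{i,t}(y)\le a$ for some $y\in S$. In either case, on $\mathcal G_t$, every $g\in\mathcal C_{i,t}$ satisfies $g-f_i\ge-a$ somewhere in $S$ and $g-f_i\le a$ somewhere in $S$. We claim that, on $\mathcal G_t$,

$$\text{arm }i\text{ is pinned on all test sets}\ \Longrightarrow\ W_{i,t}\le0.06\,\varepsilon\text{ on }S_0. \tag{8}$$

Let $\ell$ be an affine majorant of $f_i$ that touches it at $x$. Since $D_{f_i}\le K^2D_F$, the function $\ell-f_i$ lies in $[0,\xi]$ on $[-1,1]^d$ and in $[0,\zeta\xi]$ on $S_0$.

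Take $g\in\mathcal C_{i,t}$ and put $h=g-\ell$, which is concave. Each corner cube contains a point where $h\ge-2\xi$. The convex hull of these points contains $[-3/4,3/4]^d$, so $h\ge-2\xi$ on that cube.

There is also $z\in S_0$ with $h(z)\le\xi$. For $y\in[-3/4,3/4]^d$, the point $y'=z+(z-y)/2$ lies in the same cube, and $z=(y+2y')/3$. Hence $h(y)\le3h(z)-2h(y')\le7\xi$.

A concave function with oscillation at most $9\xi$ on $[-3/4,3/4]^d$ is $18\xi$-Lipschitz on $[-1/4,1/4]^d$. So $g-f_i$ oscillates by at most $37\zeta\xi$ on $S_0$. The central pin then gives $|g-f_i|\le\delta+37\zeta\xi\le0.03\,\varepsilon$ on $S_0$, which proves (8).

**Step 2: pins arrive quickly.** Now let $\varepsilon=\Delta_k(x)$, and let $j$ be optimal at $x$. By Lemma 2, both $\Delta_j$ and $\Delta_k$ are at most $\xi$ on $x+M$. On $S_0$ we have $\Delta_j\le\delta$ and

$$f_j-f_k=\Delta_k-\Delta_j\ge\varepsilon/4 . \tag{9}$$

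Let $S$ be a test set of level $a$, and let $i$ be an arm with $\Delta_i\le a$ on $S$. Let $T$ count the rounds in which $\mathcal G_t$ holds and $i$ is not pinned on $S$. In such a round, (6) shows that $i\in\mathcal A_t(y)$ for every $y\in S$. A new observation of $i$ in $S$ therefore has conditional probability at least $Q_X(S)/K$. At most $4\Lambda/a^2+1$ of these observations occur while the pin is missing. Thus

$$\mathbb ET\le\frac{K(4\Lambda/a^2+1)}{Q_X(S)}\lesssim\frac{\Lambda}{\varepsilon^2|M|}.$$

This bound covers arm $j$ on all test sets and arm $k$ on the corner cubes.

**Step 3: counting pulls.** In every round, $X_t\in O_x$ has conditional probability at most $\overline q|M|$. This gives $\mathbb EZ_x\lesssim n_Q|M|$. It also shows that rounds lacking one of the pins from Step 2 contribute $\lesssim\Lambda/\varepsilon^2$ to $\mathbb EZ_x$.

Since $O_x\subset S_0$, rounds in which $k$ is not pinned on $S_0$ contribute at most $4\Lambda/\delta^2+1$. In every other round, (8) gives $W_{j,t}+2W_{k,t}\le0.18\,\varepsilon$ on $S_0$. By (7) and (9), arm $k$ is then not pulled there. This proves the first claim.

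Under (4), each arm has at least $8\Lambda/\delta^2$ source observations in each test set in expectation. By Chernoff's bound, with probability at least $1-Cn^{-3}$ the source alone pins every arm on every test set. On that event $Z_x=0$. The source is independent of the target covariates, so $\mathbb EZ_x\lesssim n^{-3}n_Q|M|$. ∎

## Appendix B. Proofs of Theorems 2 and 4

Both proofs use the following form of Assouad's lemma.

**Lemma 4.** Let $g^\omega$, $\omega\in\{0,1\}^J$, be instances with conditionally independent Bernoulli rewards whose means lie in $[1/8,7/8]$. Suppose that only arm $k$ depends on $\omega$, that there are $m$ source observations, and that $\mu(k\mid\cdot)=\kappa/K$. Assume the following.

- There are disjoint sets $O_1,\dots,O_J$. On $O_i$, arm $k$ beats every other arm by at least $\delta$ if $\omega_i=0$, and has gap at least $\delta$ if $\omega_i=1$.
- If $\omega$ and $\omega'$ differ in one coordinate, then $t\|g_k^\omega-g_k^{\omega'}\|_Q^2+\kappa m\|g_k^\omega-g_k^{\omega'}\|_P^2\le1$.

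Then every policy, even one with full target feedback, satisfies $\max_\omega\mathbb E_\omega R_t\gtrsim t\delta\sum_iQ_X(O_i)$.

*Proof.* In this range, $\mathsf{KL}(\mathsf{Bern}(a)\|\mathsf{Bern}(b))\le10(a-b)^2$. Take $\omega$ with $\omega_i=0$, and obtain $\omega'$ by flipping that coordinate. The laws of the data before any round $s\le t$ have divergence at most $10$, and $X_s$ is independent of these data. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives

$$\mathbb P_\omega(\pi_s\ne k\mid X_s\in O_i)+\mathbb P_{\omega'}(\pi_s=k\mid X_s\in O_i)\ge e^{-10}/2 .$$

Each of the two events costs at least $\delta$. Average over $\omega$, and sum over $i$ and $s$. ∎

### B.1 Proof of Theorem 2

**Step 1: selecting one scale.** Put $N=C_1\theta^{-C_1}\kappa m$, with $C_1$ chosen below. Gaps below $n^{-2}$, and points within $n^{-2}$ of $\partial\mathcal X$, contribute at most $C/n$ to $\Psi_f(n_Q,N)$.

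Classify the remaining points of $H_k(N)$ by dyadic numbers $\varepsilon$ and $V$ such that

$$\varepsilon/2<\Delta_k(x)\le\varepsilon,\qquad V<v(x,\eta)\le2V,\qquad\text{where }\eta=16\varepsilon/\theta .$$

Since $D_F\le2$, Lemma 2(a) gives $v(x,\eta)\ge n^{-4d}$. There are therefore $O(\log^2n)$ classes. The same lemma gives $M_x\subset M(x,\eta)\subset(32/\theta)M_x$. Hence some arm $k$ and some class $E$ satisfy

$$|E|\min\Big\{n_Q\varepsilon,\frac1{\varepsilon V}\Big\}\gtrsim\frac{\theta^d}{\log^2n}\Big[\Psi_f(n_Q,N)-\frac Cn\Big]. \tag{10}$$

We may assume that the right side is positive.

**Step 2: constructing the hypotheses.** Choose a maximal set of points $x_i\in E$ whose *cores* $x_i+M(x_i,\eta)/8$ are disjoint. The core of any $x\in E$ meets a chosen core, so Lemma 2(b) puts $x$ in some $x_i+3M(x_i,\eta)$. Thus there are $\gtrsim|E|/V$ chosen points.

Let $\psi_i=(F-\ell_i)_+$ be the cap at $(x_i,\eta)$ given by Lemma 6 in Appendix D. Suppose that $\psi_i(y)>0$ for some $y$ in the $j$th core. By Lemma 2(b), that core lies in $y+M(y,\eta)$. By Lemma 6(b), it then lies in $x_i+CM(x_i,\eta)$. Comparing volumes, each cap meets at most $C$ cores.

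A directed graph of bounded out-degree has an independent set containing a constant fraction of its vertices. We can therefore keep $J\gtrsim|E|/V$ points such that each cap vanishes on the other retained cores. Define

$$g_k^\omega=f_k^\theta-\theta\max_i\omega_i\psi_i,\qquad g_j^\omega=f_j^\theta-\frac\theta2\max_i\psi_i\quad(j\ne k).$$

These functions are concave, because $F-\max_{i\in I}\psi_i=F\wedge\min_{i\in I}\ell_i$. Also $\theta\psi_i\le C\varepsilon\le1/8$ once $c_*$ is small enough, so they take values in $[1/8,7/8]$. Let $\mu$ give probability $\kappa/K$ to arm $k$ and split the rest equally.

Put $O_i=x_i+cM_{x_i}$ for a small constant $c$. This set lies in the $i$th core and has volume $\gtrsim\theta^dV$. On $O_i$ we have $0<\Delta_k\le3\varepsilon$ by Lemma 2(d), and $\theta\psi_i/2\ge4\varepsilon$ by Lemma 6(a). So the first condition of Lemma 4 holds with $\delta=\varepsilon$.

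**Step 3: bounding the information.** The cap $\psi_i$ is supported in $x_i+CM(x_i,\eta)$. Hence $\|\theta\psi_i\|_Q^2\le(C\varepsilon^2V)\wedge(1/64)$. We can choose an integer $1\le t\le n_Q$ with

$$t\gtrsim\min\{n_Q,1/(\varepsilon^2V)\}\qquad\text{and}\qquad t\|\theta\psi_i\|_Q^2\le1/2\ \text{ for all }i.$$

For each $u\in M_{x_i}/2$, the support of $\psi_i$ lies in $x_i+u+(C/\theta)M_{x_i}$. Repeated doubling bounds its $P_X$-mass by $C\theta^{-C}p(x_i,\Delta_k(x_i))$. Since $x_i\in H_k(N)$, a large $C_1$ gives $\kappa m\|\theta\psi_i\|_P^2\le1/2$.

Flipping $\omega_i$ changes $g_k^\omega$ by at most $\theta\psi_i$, so the second condition of Lemma 4 holds. Moreover, at any given point, each $g_j^\omega$ agrees with a concave function $f_j^\theta-\lambda\theta\psi_i$, where $\lambda\in\{0,\frac12,1\}$. Thus $g^\omega\in\mathcal N(f^\theta;t,\kappa m)$.

Lemma 4 now gives $\mathcal R(f^\theta;t,m)\gtrsim\theta^dt\varepsilon|E|$. Together with (10), this proves the theorem. ∎

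### B.2 Proof of Theorem 4

**Step 1: constructing the hypotheses.** Fix a $\kappa n_P$-feasible pair $(\varepsilon,a)$. Put

$$\rho=\varepsilon^{1/2}a^{1-\beta/2}\le a,\qquad V=\rho\,\varepsilon^{(d-1)/2},\qquad c_1=(C_\beta\wedge1)/(8d).$$

Let $Q_X$ be uniform, and define the concave function

$$\varphi(x)=\frac12-c_1\Big[a^{\beta-2}(a-x_1)_+^2+\sum_{l\ge2}x_l^2\Big].$$

Place a grid of boxes with sides $\rho\times\sqrt\varepsilon\times\dots\times\sqrt\varepsilon$ in the layer $\{x_1\le a\}$. The number $J$ of complete boxes satisfies $2^{-d}a\le JV\le a$.

In the normalized coordinates $z\in[-\frac12,\frac12]^d$ of box $i$, the function $\varphi$ equals an affine function minus $c_1\varepsilon\|z\|_2^2$. Set $\psi_i=c_1\varepsilon(1/16-\|z\|_2^2)_+$. Then $\varphi-\psi_i=\varphi\wedge\ell_i$ for an affine $\ell_i$. This identity holds on all of $\mathcal X$, because the concave function $\varphi-\ell_i$ is positive at the centre of the box and negative on its boundary. Consequently

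$$g_1^\omega=\varphi-\sum_i\omega_i\psi_i,\qquad g_j^\omega=\varphi-\frac12\sum_i\psi_i\quad(j\ge2)$$

are concave, with values in $[1/4,1/2]$.

Give $P_X$ density $\rho^\gamma$ on the middle half of each complete grid slab in the first coordinate. Give it a constant density elsewhere, which is necessarily at least $1$. Let $\mu$ give probability $\kappa/K$ to arm $1$ and split the rest equally.

**Step 2: verifying the assumptions.**

- *Smoothness.* Almost everywhere, each reward has first partial derivative bounded in absolute value by $2c_1a^{\beta-1}\mathbf 1\{x_1\le a\}$. Its other partial derivatives are bounded by $2c_1$. Its Hölder constant is therefore at most $2dc_1\le C_\beta$.
- *Margin.* The only nonzero gap is $\sum_i\psi_i/2$. It lies in $(0,\delta]$ on a set of volume at most $a\min\{1,C\delta/\varepsilon\}\le C\delta^\alpha$, where $C$ depends only on $d$ and $C_\beta$.
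- *Transfer exponent.* For $r\le\rho$, the source density is at least $r^\gamma$ everywhere. For $r>\rho$, it is at least $1$ on a quarter of $B(x,r)\cap\mathcal X$.

**Step 3: applying the reduction.** We have $\|\psi_i\|_Q^2\le\varepsilon^2V/2$ and $\|\psi_i\|_P^2\le\varepsilon^2V\rho^\gamma/2$. Feasibility says that $\kappa n_P\varepsilon^2V\rho^\gamma\le1$. Lemma 4 thus applies with $t=n_Q\wedge\lfloor1/(\varepsilon^2V)\rfloor$, $O_i=\{\|z\|_2\le1/8\}$ and $\delta\asymp\varepsilon$. It gives regret

$$\gtrsim t\varepsilon a\asymp\min\{n_Q\varepsilon a,\ a^{\beta/2}\varepsilon^{-1-d/2}\}.$$

Taking the supremum over feasible pairs completes the proof. ∎

## Appendix C. Proofs of Theorem 3, formula (3) and Corollary 2

For $\varepsilon,a\in(0,1]$, put $\bar\rho=a\sqrt{\varepsilon/(a^\beta+\varepsilon)}$. For $\beta>0$, put $s_\varepsilon=\frac14\wedge(\varepsilon/(200C_\beta))^{1/\beta}$. The next lemma, proved in Section C.2, says that small cells are rare.

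**Lemma 5.** Under Assumption 4, there is a set $E(\varepsilon,a)$ of volume $\lesssim a\log^d(2/a)$ outside which

$$v(x,\varepsilon)\ge\varepsilon^{(d-1)/2}\bar\rho\qquad\text{and}\qquad M(x,\varepsilon)\supset B(0,\bar\rho/(2d)).$$

If $\beta>0$ and $x\in[s_\varepsilon,1-s_\varepsilon]^d\setminus E(\varepsilon,a)$, then also $v(x,\varepsilon)\ge\varepsilon^{d/2}a^{1-\beta/2}$.

### C.1 Proof of Theorem 3

We first record that

$$B(0,r)\subset M(x,\varepsilon)\quad\Longrightarrow\quad p(x,\varepsilon)\gtrsim r^\gamma v(x,\varepsilon). \tag{11}$$

To see this, write $M=M(x,\varepsilon)$ and take $u\in M/2$. For every $z\in x+u+c_0M/2$, the ball $B(z,c_0r/2)$ lies in $x+u+c_0M$ and has source mass $\gtrsim r^{d+\gamma}$. Integrating over $z$ and using Fubini's theorem gives (11).

We also have, for $0<\lambda\le1$ and $N\le n$,

$$\Gamma(n_Q,\lambda^2N)\le\lambda^{-2}\Gamma(n_Q,N),\qquad\Gamma(n_Q,N)\ge1/n . \tag{12}$$

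For the first inequality, replace $(\varepsilon,a)$ by $(\lambda\varepsilon,\lambda^\alpha a)$. For the second, take $\varepsilon=n^{-1/2}$ and $a=\varepsilon^\alpha$.

**Part 1.** Let $N=\kappa n_P/(C\log n)$ be as in Theorem 1. By (12), gaps below $n^{-2}$ are negligible. It therefore suffices to fix $k$ and a dyadic $\varepsilon$, and to bound the integral in $\Psi_f$ over

$$A=H_k(N)\cap\{\varepsilon<\Delta_k\le2\varepsilon\}.$$

The margin condition gives $|A|\lesssim\varepsilon^\alpha$. Let $a_i=2^{-i}\varepsilon^\alpha$ for $0\le i\le\lceil2\log_2n\rceil$. Points that lie in every $E(\varepsilon,a_i)$ contribute at most $n^{-1}\log^Cn$. Group the other points of $A$ by the first $i$ for which $x\notin E(\varepsilon,a_i)$.

Consider a nonempty group, and write $a=a_i$. The group has volume $\lesssim a\log^dn$. Since $M(x,\Delta_k(x))\supset M(x,\varepsilon)$, Lemma 5 bounds its contribution by

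$$C\log^dn\cdot\min\big\{n_Q\varepsilon a,\ (a^\beta+\varepsilon)^{1/2}\varepsilon^{-1-d/2}\big\}. \tag{13}$$

Membership in $H_k(N)$, together with (11), gives

$$N\varepsilon^{(d+3)/2}\bar\rho^{\,1+\gamma}\lesssim1. \tag{14}$$

If $\varepsilon\le a^\beta$, then $(\varepsilon,a)$ is $cN$-feasible, and (13) is at most $C\log^dn\cdot\Gamma(n_Q,cN)$. This is always the case when $\beta=0$.

If $\varepsilon>a^\beta$, then $\bar\rho\asymp a$. Put $a'=(\varepsilon a)^{1/(1+\beta)}$ and $\varepsilon'=(a')^\beta$. Then $\varepsilon'a'=\varepsilon a$, $\varepsilon'<\varepsilon$ and $a'\le(\varepsilon')^\alpha$. The objective in (2) at $(\varepsilon',a')$ dominates the minimum in (13) up to a constant. The source constraint at $(\varepsilon',a')$ has left side

$$N(\varepsilon a)^{1+\gamma}(\varepsilon')^{(d+1)/2-\gamma}=N(\varepsilon a)^{1-\beta/2}(\varepsilon')^{1+(d+\beta)/2+\gamma/\beta}. \tag{15}$$

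If $N=0$, or if $\gamma\le(d+1)/2$, the first expression is bounded by a constant, by (14). So $(\varepsilon',a')$ is $cN$-feasible. Summing over the $O(\log^2n)$ groups and using (12) proves Part 1.

**Part 2.** Theorem 1 still holds, since restricting the confidence sets does not affect the events $\mathcal G_t$. We may assume that $\beta>0$. It remains to bound (15) when $\varepsilon>a^\beta$.

Write $s=s_\varepsilon$, and let $T$ be the homothety of $\mathcal X$ onto $[s,1-s]^d$. Every $(\beta,C_\beta)$-Hölder function $g$ satisfies $|g\circ T-g|\le\varepsilon/200$. Applying this to $F$ gives

$$(1-2s)M(x,2\varepsilon)\subset M(Tx,3\varepsilon)\subset3M(Tx,\varepsilon).$$

Hence $T(O_x)\subset Tx+c_0M(Tx,\varepsilon)$ for $x\in A$.

Suppose that (4) holds at $(Tx,\varepsilon)$. With probability at least $1-Cn^{-3}$, the source pins every arm on the test sets of $(Tx,\varepsilon)$. On $\mathcal G_t$, (8) and the Hölder constraint then bound all widths on $O_x$ by $0.07\varepsilon$. Since $\Delta_k\ge\varepsilon/3$ on $O_x$, (7) excludes arm $k$ there. So $\mathbb EZ_x\lesssim n^{-2}|M_x|$.

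By (5), we may therefore restrict $A$ to the points with $Np(Tx,\varepsilon)\varepsilon^2\lesssim1$. Repeat the grouping with the sets $E(\varepsilon,a_i)\cup T^{-1}E(\varepsilon,a_i)$, whose volumes obey the same bound. We have $B(0,s)\subset M(Tx,\varepsilon)$, so Lemma 5 and (11) give

$$N\varepsilon^{2+d/2+\gamma/\beta}a^{1-\beta/2}\lesssim1 .$$

As $\varepsilon'<\varepsilon$, this bounds the second expression in (15). ∎

### C.2 Proof of Lemma 5

Divide $\mathcal X$ into boxes on which $x_l\wedge(1-x_l)\in(b_l/2,b_l]$, with $b_l\in\{\frac12,\frac14,\dots\}$. Write $b=\prod_lb_l$. The boxes with $b<a$ have total volume $\lesssim a\log^d(2/a)$, and we put them in $E(\varepsilon,a)$.

There are $\lesssim\log^d(2/a)$ other boxes. On each of them, Lemma 6(c) gives

$$\int\frac{dx}{v(x,\varepsilon)^2}\lesssim\varepsilon^{-d}\prod_l\frac{b_l^\beta+\varepsilon}{b_l}\lesssim\varepsilon^{-d}\,\frac{a^\beta+\varepsilon}a .$$

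By Markov's inequality, $v<\varepsilon^{(d-1)/2}\bar\rho$ on a part of the box of volume $\lesssim a$.

If the box meets $[s_\varepsilon,1-s_\varepsilon]^d$, then $\varepsilon\lesssim b_l^\beta$ for all $l$, and the integral is $\lesssim\varepsilon^{-d}a^{\beta-1}$. In that case $v<\varepsilon^{d/2}a^{1-\beta/2}$ also holds only on a part of volume $\lesssim a$. Add all these parts to $E(\varepsilon,a)$.

For the inscribed ball, we may assume that $a<1/2$. Let $r=\bar\rho/2\le a/2$, and let $\phi$ be the restriction of $F$ to a line parallel to a coordinate vector $e_l$. By concavity and smoothness,

$$\int_a^{1-a}D_\phi(t,r)\,dt=\int_a^{a+r}[\phi(t)-\phi(t-r)]\,dt+\int_{1-a-r}^{1-a}[\phi(t)-\phi(t+r)]\,dt\lesssim r^2a^{\beta-1}\le\varepsilon a .$$

So, outside a further set of volume $\lesssim a$, we have $\pm re_l\in M(x,\varepsilon)$ for every $l$. The convex hull of these vectors contains $B(0,r/d)$. ∎

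### C.3 Proof of formula (3)

Starting from a feasible pair, decrease $\varepsilon$ with $\varepsilon a$ fixed until $a=\varepsilon^\alpha$. The objective does not decrease. Along this path, the left side of the source constraint is proportional to $\varepsilon^{[d+3-(1+\gamma)(1-\beta)]/2}$, so feasibility is preserved.

For $a=\varepsilon^\alpha$, the objective is $\varepsilon^{1+\alpha}\min\{n_Q,\varepsilon^{-d_\star/2}\}$, and the constraint is $N\varepsilon^{(d_\star+\gamma\tau)/2}\le1$. The maximum is attained at $\varepsilon=n_Q^{-2/d_\star}\wedge N^{-2/(d_\star+\gamma\tau)}$. ∎

### C.4 Proof of Corollary 2

Cut each simplex along the hyperplanes where two affine approximants agree, and triangulate. This gives $\lesssim J\varepsilon^{-s/2}$ simplices, on each of which $F$ is within $\varepsilon$ of an affine function.

Let $T$ be one of them, with vertices $z_0,\dots,z_d$. Let $x\in T$ have barycentric coordinates $\lambda_i$, ordered so that $\lambda_0$ is the largest. Then $M(x,4\varepsilon)$ contains $\sum_{i\ge1}u_i(z_i-z_0)$ whenever $|u_i|\le\lambda_i/d$. Hence $v(x,\varepsilon)\gtrsim|T|\prod_{i\ge1}\lambda_i$.

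Points with some $\lambda_i<n^{-2}$ have total volume $\lesssim n^{-2}$. Over the rest of $T$, the integral of $1/v$ is $\lesssim\log^dn$. So gaps in $(\varepsilon,2\varepsilon]$ contribute at most

$$C\min\{n_Q\varepsilon^{1+\alpha},\ J\varepsilon^{-1-s/2}\log^dn\}+C/n$$

to $\Psi_f$. Sum over dyadic $\varepsilon\ge n^{-2}$ and apply Theorem 1. ∎

## Appendix D. An auxiliary lemma

**Lemma 6.** For $x\in\operatorname{int}\mathcal X$ and $\eta>0$, there is an affine function $\ell$ whose cap $\psi=(F-\ell)_+$ has the following two properties, with constants depending only on $d$.

- (a) $\psi\le C\eta$ on $\mathcal X$, and $\psi\ge\eta/2$ on $x+cM(x,\eta)$.
- (b) If $\psi(y)>0$ and $D_F(y,u)\le\eta$, then $y+u\in x+CM(x,\eta)$. In particular, $\psi$ is supported in this set.

In addition, under Assumption 4:

- (c) If $A$ is a box on which $x_l\wedge(1-x_l)\in(b_l/2,b_l]$ for all $l$, then
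$$\int_Av(x,\eta)^{-2}\,dx\lesssim\eta^{-d}\prod_l\frac{b_l^\beta+\eta}{b_l}.$$

*Proof.* Consider the densities on $\mathcal X$ proportional to $\exp((F(y)-w\cdot y)/\eta)$, for $w\in\mathbb R^d$. They form a minimal regular exponential family. Its mean map is therefore a bijection onto $\operatorname{int}\mathcal X$ (Brown, 1986, Theorem 3.6). The derivative of this map is $-\Sigma/\eta$, where $\Sigma$ is the covariance matrix.

Let $w=w(x)$ give mean $x$, and let $\Sigma=\Sigma(x)$ be the corresponding covariance. Put

$$G(y)=F(y)-F(x)-w\cdot(y-x),\qquad\|u\|_x=\|\Sigma^{-1/2}u\|_2 .$$

A log-concave density with mean zero and identity covariance is at most $C_d$ everywhere, and at least $c_d$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). If it is at least $c_d/e$ at a point $z$, then it is at least $c_d/e$ on the convex hull of $z$ and that ball. This bounds $\|z\|_2$ by a constant, and log-concavity gives exponential decay beyond that radius. After standardizing the tilted density, we obtain

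$$G(y)\le\eta\,(C-c\|y-x\|_x)\ \text{ on }\mathcal X,\qquad G(y)\ge-C\eta\ \text{ if }\|y-x\|_x\le1/9. \tag{16}$$

The latter ellipsoid lies in $\mathcal X$. Since $D_F(x,u)=-G(x+u)-G(x-u)$, (16) and Lemma 2(a) give

$$\{\|u\|_x\le c\}\subset M(x,\eta)\subset\{\|u\|_x\le C\},\qquad\text{so}\qquad v(x,\eta)^2\asymp\det\Sigma(x). \tag{17}$$

Take $\psi=(G+\eta)_+$. Part (a) follows from (16), (17), the concavity of $G$, and $G(x)=0$.

For (b), note that $G(y+u)=2G(y)-D_F(y,u)-G(y-u)\ge-C\eta$. Then (16) and (17) place $y+u$ in $x+CM(x,\eta)$.

For (c), apply $G\le C\eta$ at the points $x\pm(b_l/2)e_l$. This gives $|w_l(x)|\lesssim(b_l^\beta+\eta)/b_l$ on $A$. By (17) and the change of variables $x\mapsto w(x)$,

$$\int_A\frac{dx}{v(x,\eta)^2}\asymp\int_A\frac{dx}{\det\Sigma(x)}=\eta^{-d}\,|w(A)|\lesssim\eta^{-d}\prod_l\frac{b_l^\beta+\eta}{b_l}.\qquad∎$$
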